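\documentclass{article}
\usepackage[letterpaper, margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\fk}{\mathfrak{K}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cost}{\mathcal{C}}
\DeclareMathOperator{\im}{Im}

\title{Recovering Three Time-Varying Analytic Parameters of the Lorenz System from One Component: A Sharp Identifiability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One observed function cannot in general determine three unknown functions. We show that it can in the Lorenz--63 system, provided the unknown functions are analytic in a wider complex strip than the data. Let $(\sigma(t),\rho(t),\beta(t))$ be holomorphic in a strip around the real time axis, with $\sigma$ free of zeros there. Suppose that its values at real times lie in a compact subset of $\{\sigma>1/2,\ \rho>0,\ 0<\beta<2\sigma\}$. For a trajectory bounded on $\R$, the component $x(t)$ determines all three functions, among positive bounded parameters meromorphic in the strip, if and only if $x$ does not extend meromorphically to the strip.

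If this condition also holds for every long-time limit of translates of $x$, the post-transient nudging cost controls the error in all three functions. The estimate is global. It is H\"older on bounded sets of holomorphic parameters, and Lipschitz for band-limited errors of any prescribed bandwidth. We verify the condition on a sufficiently wide strip when $x$ oscillates, $\rho$ is band-limited, and $\sigma$ and $\beta$ vary slowly enough. The proof shows that the observed solution reaches a logarithmic branch point in complex time, whose sheets act as independent experiments. An analogous threshold holds for recovering time-varying transmission and recovery rates in the SIR model from prevalence alone.
\end{abstract}

%=====================================================================
\section{Introduction}

The coefficients of a differential equation model often change while the system is being observed. Heating is modulated, contact rates follow the seasons, and material properties drift. Calibration then means recovering functions of time, usually from measurements of only part of the state.

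Ahmad, Biswas and Hoffman~\cite{ABH} proposed to estimate parameters by minimizing the time-delayed mismatch between the data and a nudged copy of the model. Their method does not require observations of the equations in which the parameters occur. In their experiments it recovers the three constant Lorenz parameters from the $x$-component alone. They prove that $(\rho,\beta)$ is unique when $\sigma$ is known, obtain a local error estimate under a nondegeneracy assumption, and leave time-varying parameters as an open direction.

That direction meets an immediate obstacle: there are three unknown functions and only one function of data. We determine how much analyticity removes this obstacle, and we show that the nudging cost then recovers the parameters stably.

\subsection{Related Work and Motivation}

\paragraph{Nudging and Constant Parameters:}
The feedback scheme of Azouani, Olson and Titi~\cite{AOT} underlies both on-the-fly parameter updates~\cite{Carlson,MMW} and the optimization approach of Biswas and Hudson~\cite{BH}. Newey and Whitehead~\cite{NW} recently justified gradient descent for parameters that enter the observed equations. Martinez, Strikwerda and Wan~\cite{MSW} studied excitation and identifiability for the Navier--Stokes equations. The coefficients sought in these works are constant. Our nudged system, cost functional and synchronization argument come from~\cite{ABH}.

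\paragraph{Time-Varying Parameters:}
Adaptive estimators follow slowly drifting parameters under persistent excitation, up to an error controlled by the drift~\cite{AJ}. If the parameters are instead treated as free inputs, the relevant theory is that of invertibility and unknown-input observability~\cite{Hirschorn,Martinelli}, in which one output determines at most one input. In epidemiology, Pollicott, Wang and Weiss~\cite{PWW} showed that a time-dependent transmission rate can fit a wide range of infection curves exactly, for many choices of the recovery rate. We use the standard reduction of identifiability to an input--output equation~\cite{LG}. Its coefficients are now functions, so linear independence of its monomials over the constants is no longer enough.

\paragraph{Singularities in Complex Time:}
Tabor and Weiss~\cite{TW} found formal singular solutions of the Lorenz system that contain logarithms. Convergence of such series was proved in~\cite{MZ,VS}. These works construct singular solutions for constant parameters. We need to show that a given real solution, with variable parameters, reaches such a singularity. For this we use a rescaling argument in the spirit of Zalcman~\cite{Zalcman}. The idea that branching obstructs single-valued relations is familiar from integrability theory~\cite{Ziglin}. The two invariant surfaces that we must exclude are time-dependent forms of known ones~\cite{Kus,LZ}.

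\paragraph{Motivation:}
Suppose that $x$ is continued around a branch point at which the parameters are holomorphic. The parameters return to their original values, while $x$ becomes a different solution of the same equations. One record therefore contains several experiments. We prove that five of them suffice.

\subsection{Contributions}

In the Lorenz results, the true trajectory is bounded on $\R$ and the true parameter is admissible in the sense of Definition~\ref{def:adm}. That is, it is holomorphic on a strip, $\sigma$ has no zeros there, and its real values lie in a compact subset of $\{\sigma>1/2,\ \rho>0,\ 0<\beta<2\sigma\}$.

\begin{itemize}
\item The three parameter functions are identifiable on the strip exactly when $x$ has no meromorphic extension to it (Theorem~\ref{thm:ident}). This criterion does not assume that they vary slowly or by a small amount.

\item If the criterion holds for all long-time limits of translates of $x$, the post-transient nudging cost controls the parameter error globally, also with bounded noise. The bound is H\"older on bounded sets of holomorphic parameters, and Lipschitz for band-limited errors of any fixed bandwidth. A finite-window estimate needs only the criterion itself (Theorem~\ref{thm:stab}).

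\item If the true $\sigma$ and $\beta$ are constant and $\rho$ is band-limited, the criterion holds on a wide enough strip for every nonconstant $x$. Given a lower bound on the oscillation of $x$, it persists when $\sigma$ and $\beta$ vary slowly enough (Theorem~\ref{thm:verify}). The competing parameters need not vary slowly.

\item An analogous criterion decides whether prevalence determines both rates of the SIR model, when the true rates are holomorphic and free of zeros on a strip (Theorem~\ref{thm:sir}).
\end{itemize}

Section~\ref{sec:aspects} defines the parameter classes and derives the input--output equation. Section~\ref{sec:da} introduces the nudged system. Section~\ref{sec:lorenz} proves the Lorenz results, and Section~\ref{sec:sir} treats the epidemic model. Section~\ref{sec:disc} discusses limitations. The local analysis of singularities is in Appendix~\ref{app}.

%=====================================================================
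\section{Aspects of Time-Varying Parameter Estimation}\label{sec:aspects}

\subsection{Admissible Parameters and Identifiability}

We consider
\begin{equation}\label{lorenz}
\dot x=\sigma(t)(y-x),\qquad \dot y=x(\rho(t)-z)-y,\qquad \dot z=xy-\beta(t)z,
\end{equation}
and write $\theta=(\sigma,\rho,\beta)$ and $\bx=(x,y,z)$. A \emph{trajectory} is a real solution with $\sup_{t\in\R}|\bx(t)|\le\fk$, where $\fk$ is an arbitrary fixed constant. This is the nonautonomous version of lying on the attractor. Fix a compact set
\[
\Theta\subset\{(\sigma,\rho,\beta):\ \sigma>1/2,\ \rho>0,\ 0<\beta<2\sigma\}.
\]
This region contains the classical value $(10,28,8/3)$ and both test cases of~\cite{ABH}. For $0<a\le\infty$, let $S_a=\{t\in\C:|\im t|<a\}$.

\begin{definition}\label{def:adm}
A parameter $\theta$ is \emph{admissible on $S_a$} if it is holomorphic there, $\theta(\R)\subset\Theta$, and $\sigma$ has no zeros in $S_a$. A \emph{competitor on $S_a$} is a triple of meromorphic functions on $S_a$ that are positive and bounded on $\R$.
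\end{definition}

\begin{definition}
Let $\bx$ be a trajectory for an admissible $\theta$, and let $\mathcal I$ be an interval of positive length. The parameter is \emph{identifiable on $S_a$} from $x|_{\mathcal I}$ if no other competitor admits a solution of \eqref{lorenz} whose first component equals $x$ on $\mathcal I$. The initial state of that solution is arbitrary.
\end{definition}

\begin{definition}
The observation $x$ is \emph{rough on $S_a$} if it is not the restriction of a meromorphic function on $S_a$.
\end{definition}

A bounded function $f$ on $\R$ has \emph{bandwidth at most $\Omega$} if its distributional Fourier transform is supported in $[-\Omega,\Omega]$. By the Paley--Wiener and Phragm\'en--Lindel\"of theorems, this holds exactly when $f$ is entire of exponential type at most $\Omega$. In that case
\begin{equation}\label{bernstein}
|f(t)|\le e^{\Omega|\im t|}\sup_{\R}|f|,\qquad t\in\C .
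\end{equation}

\subsection{The Input--Output Equation}

Set
\[
p=\dot x,\qquad W=\sigma(\rho-1-z),\qquad U=W+\tfrac12x^2,
\]
and
\[
A=\sigma+1-\frac{\dot\sigma}{\sigma},\qquad b=\beta-\frac{\dot\sigma}{\sigma},\qquad
c=\sigma\bigl(\dot\rho+\beta(\rho-1)\bigr),\qquad \varepsilon=\frac b2-\sigma .
\]
Substituting $y=x+p/\sigma$ in \eqref{lorenz} gives $\dot p+Ap=xW$ and $\dot W=-bW+c-\sigma x^2-xp$. Equivalently,
\begin{equation}\label{duffing}
\dot x=p,\qquad \dot p=-Ap+x\bigl(U-\tfrac12x^2\bigr),\qquad \dot U=-bU+c+\varepsilon x^2 .
\end{equation}
The observation therefore satisfies $P_\theta[x]=0$, where
\[
P_\theta[x]=x^2\Bigl\{\Bigl(\frac{d}{dt}+b\Bigr)\frac{\ddot x+A\dot x}{x}-c+\sigma x^2+x\dot x\Bigr\}
\]
is a polynomial in $x$ and its first three derivatives.

Let $\tilde\theta$ be another parameter. We write $\delta\theta=\tilde\theta-\theta$, $\delta b=\tilde b-b$, and so on, and we put $\alpha=\delta A$. The function $v=p/x$ satisfies $\dot v=W-v^2-Av$, and $(\ddot x+\tilde A\dot x)/x=W+\alpha v$. Hence
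\begin{equation}\label{residual}
P_{\tilde\theta}[x]=h\cdot m,
\end{equation}
where
\[
m=\bigl(x^2W,\ p^2,\ xp,\ x^4,\ x^2\bigr),\qquad
h=\bigl(\alpha+\delta b,\ -\alpha,\ \dot\alpha+\alpha(\tilde b-A),\ \delta\sigma,\ -\delta c\bigr).
\]
The vector $h$ depends only on the two parameters. It determines their difference through
\begin{equation}\label{recover}
\delta\sigma=h_4,\qquad \delta\beta=h_1+2h_2+h_4,\qquad
\delta\dot\rho+\beta\,\delta\rho=-\frac{h_5}{\tilde\sigma}-\frac{c\,h_4}{\sigma\tilde\sigma}-(\tilde\rho-1)\,\delta\beta .
\end{equation}

Two further combinations of the coefficients will appear:
\[
R=3\dot\varepsilon+(3b-A-4\varepsilon)\varepsilon=3\dot\varepsilon+(\beta+3\sigma-1)\varepsilon,
\qquad Q=b+2A-8\sigma .
\]

\begin{lemma}[Nonresonance]\label{lem:nonres}
If $\theta$ is admissible, none of $\varepsilon$, $Q$ and $R$ vanishes identically.
\end{lemma}

\begin{proof}
We have $2\varepsilon=\beta-2\sigma-\dot\sigma/\sigma$ and $Q=\beta-6\sigma+2-3\dot\sigma/\sigma$. Both $\beta-2\sigma$ and $\beta-6\sigma+2$ are negative on $\Theta$, and $\log\sigma$ is bounded on $\R$. So, for large $L$, the averages of $\varepsilon$ and $Q$ over $[-L,0]$ lie in a fixed compact subset of $(-\infty,0)$. In particular $\varepsilon\not\equiv0$ and $Q\not\equiv0$.

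Suppose $R\equiv0$. Since $\beta+3\sigma-1>1/2$, the function $\varepsilon$ then keeps one sign and grows exponentially as $t\to-\infty$. This contradicts the bound on its averages.
\end{proof}

%=====================================================================
\section{Parameter Estimation Augmented by Data Assimilation}\label{sec:da}

Let the data be $\mathcal O=x+\mathfrak n$, where the noise $\mathfrak n$ is bounded and measurable. This includes bounded multiplicative noise. For a trial function $\tilde\theta:\R\to\Theta$, the nudged system is
\begin{equation}\label{nudged}
\dot{\tilde x}=\tilde\sigma(\tilde y-\tilde x)+\mu(\mathcal O-\tilde x),\qquad
\dot{\tilde y}=\tilde x(\tilde\rho-\tilde z)-\tilde y,\qquad
\dot{\tilde z}=\tilde x\tilde y-\tilde\beta\tilde z .
\end{equation}
It starts at $t=0$ from any state of norm at most $\fk$. For a fixed window length $T>0$, the time-delayed and post-transient costs are
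\[
\cost_\tau(\tilde\theta)=\frac1T\int_\tau^{\tau+T}|\mathcal O-\tilde x|^2\,dt,
\qquad
\cost_{\lim}(\tilde\theta)=\limsup_{\tau\to\infty}\cost_\tau(\tilde\theta).
\]
The energy argument of \cite[Theorem~1]{ABH} does not differentiate the parameters. We use it in the following form.

\begin{prop}[Synchronization]\label{prop:sync}
Let $\hat\bx$ solve \eqref{nudged} with parameter $\hat\theta:\R\to\Theta$ and data $\hat{\mathcal O}$, and suppose $|\hat\bx|\le K$ for $t\ge0$. There are $\mu_0,\omega,C>0$, depending only on $\Theta$ and $K$, such that for $\mu\ge\mu_0$ the difference $D=\tilde\bx-\hat\bx$ satisfies
\[
\frac{d}{dt}|D|\le-\omega|D|+C|\tilde\theta-\hat\theta|+\mu|\mathcal O-\hat{\mathcal O}|
\qquad\text{for almost every }t>0 .
\]
\end{prop}

\begin{proof}
Subtract the two systems and take the inner product with $D$. The terms $\pm\tilde xD_2D_3$ cancel, and
\begin{align*}
\tfrac12\tfrac{d}{dt}|D|^2\le{}&-(\tilde\sigma+\mu)D_1^2-D_2^2-\tilde\beta D_3^2
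+(\tilde\sigma+\tilde\rho-\hat z)D_1D_2+\hat yD_1D_3\\
&+\bigl(2K|\tilde\theta-\hat\theta|+\mu|\mathcal O-\hat{\mathcal O}|\bigr)|D| .
\end{align*}
For large $\mu$, Young's inequality bounds the quadratic form in the first line by $-\omega|D|^2$.
\end{proof}

%=====================================================================
\section{The Lorenz '63 System with Time-Varying Parameters}\label{sec:lorenz}

\subsection{Branching in Complex Time}

From now on, solutions of \eqref{duffing} are continued analytically in $t$. Put
\[
E=p^2-Ux^2+\tfrac14x^4 .
\]
When $A=b=c=\varepsilon=0$, both $U$ and $E$ are conserved. The next lemma describes what happens once $x$ is large compared with these two quantities. We denote by $\K$ the field of meromorphic germs at the point $t_0$ under discussion.

\begin{lemma}[Principal singularities]\label{lem:local}
Let $A,b,c,\varepsilon$ be holomorphic functions bounded by $B$ on $|t-t_1|<r_0$. There is $\Lambda=\Lambda(B,r_0)$ with the following property. Suppose that a solution of \eqref{duffing} satisfies
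\[
|x|\ge\Lambda,\qquad |U/x^2|+|E/x^4|\le\tfrac1{16}\qquad\text{at }t_1 .
\]
Then it continues along a path in the disc $|t-t_1|\le3/|x(t_1)|$ to a point $t_0$ where it blows up. With $\zeta=t-t_0$, one of the following holds.
\begin{enumerate}
\item[(a)] The solution has a pole at $t_0$, and $3\dot\varepsilon+(3b-A-4\varepsilon)\varepsilon$ vanishes there. If $1/x$, $U/x^2$ and $E/x^4$ are small enough at $t_1$, depending only on the coefficients and on $t_0$, then the solution is single-valued and holomorphic on $0<|\zeta|\le|t_1-t_0|$.
\item[(b)] For $n=2$ or $n=4$, the functions $\zeta x$, $\zeta^2p$ and $\zeta^2U$ are holomorphic functions of $(\zeta,\zeta^n\log\zeta)$ near $(0,0)$. Moreover, at least two of $x^2$, $U$, $E$ are algebraically independent over $\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

We call such a point $t_0$ a \emph{principal singularity}. It is a \emph{principal pole} in case (a), and it is \emph{logarithmic} in case (b). The next lemma removes the condition on $E$.

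\begin{lemma}[Rescaling]\label{lem:rescale}
Suppose that $|x(t_j)|^2/(1+|U(t_j)|)\to\infty$, and put $M_j=\max\{|x(t_j)|,|p(t_j)|^{1/2}\}$. Assume that $A/M_j$, $b/M_j$, $\varepsilon/M_j$ and $c/M_j^3$, evaluated at $t_j+s/M_j$, tend to zero locally uniformly in $s\in\C$. Then, along a subsequence, the solution continues from $t_j$ to a principal singularity within distance $O(1/M_j)$. Moreover, either $E/x^4\to0$ at $t_j$, or there are two such singularities at distinct points.
\end{lemma}

\begin{proof}
As functions of $s$, the quantities $(x/M_j,\,p/M_j^2,\,U/M_j^2)$ solve \eqref{duffing} with the four rescaled coefficients. Along a subsequence their values at $s=0$ converge, and the third tends to zero. The limiting initial value defines a nonzero solution of
\[
x_0''=-\tfrac12x_0^3,\qquad (x_0')^2=E_0-\tfrac14x_0^4 .
\]
If $E_0=0$, then $x_0=\pm2i/(s-s_0)$, and $E/x^4\to0$ at $t_j$. If $E_0\neq0$, then $x_0$ is elliptic and has infinitely many poles.

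Let $s_0$ be any pole of $x_0$. Choose $s_1$ near $s_0$ with $|x_0(s_1)|>\Lambda(1,1)$ and $|E_0/x_0(s_1)^4|<1/16$. The rescaled solutions converge along a path from $0$ to $s_1$ that avoids the poles. For large $j$, Lemma~\ref{lem:local} applies to them at $s_1$. It gives a principal singularity, which is as close to $s_0$ as we wish if $s_1$ is close enough. Distinct poles thus give distinct singularities.
\end{proof}

We can now make precise the idea that one record contains five independent experiments.

\begin{prop}[Five independent sheets]\label{prop:five}
Let $\theta$ be admissible on $S_a$, and let $\bx$ be a trajectory with $x$ rough on $S_a$. There are five paths in $S_a$, from $0$ to a common point $t_1$, along which the solution continues holomorphically and gives linearly independent vectors $m^{(1)}(t_1),\dots,m^{(5)}(t_1)\in\C^5$.
\end{prop}

\begin{proof}
\emph{Step 1: some continuation in $S_a$ reaches a logarithmic singularity.}
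Suppose not. Every principal singularity that can be reached is then a pole at a zero of $R$. By Lemma~\ref{lem:nonres}, these zeros are isolated.

Take a segment in $S_a$ starting at $0$. Continue the solution along it for as long as it is holomorphic apart from principal poles, and suppose that this stops at a point $t_*$. Only finitely many poles have been met, so the solution is holomorphic on a final piece of the segment before $t_*$.

If $|x|^2/(1+|U|)$ were bounded on that piece, Gr\"onwall's inequality in \eqref{duffing} would bound $U$, hence $x$, and then $p$. The solution would extend through $t_*$. So Lemma~\ref{lem:rescale} applies to a sequence $t_j\to t_*$ on the segment.

A small neighborhood of $t_*$ contains no zero of $R$ other than possibly $t_*$. Two distinct singularities are therefore impossible, and $E/x^4\to0$ at $t_j$. Lemma~\ref{lem:local} now applies at $t_j$ itself. For large $j$, the pole it produces must be $t_*$. By the last assertion of (a), the branch on our segment has this principal pole, which contradicts the choice of $t_*$.

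The solution thus continues meromorphically along every segment from $0$. Since $S_a$ is convex, $x$ is meromorphic on $S_a$, contrary to assumption.

\smallskip
\emph{Step 2: at a logarithmic singularity, the components of $m$ are linearly independent over $\K$.}
Put $V=x^2$ and $v=p/x$. Then
\begin{equation}\label{deriv}
\dot V=2vV,\qquad \dot v=U-\tfrac12V-v^2-Av,\qquad \dot U=-bU+c+\varepsilon V .
\end{equation}
Let $\mathfrak p\subset\K[U,V,v]$ be the prime ideal of polynomials that vanish on the solution in a small sector at $t_0$. It is invariant under the derivation \eqref{deriv}. Give $v$ weight $1$, and give $U$ and $V$ weight $2$. The derivation raises weights by at most one.

The components of $m/x^2$ form a basis of the polynomials of weight at most $2$. If they are dependent as functions, then $\mathfrak p$ contains a nonzero polynomial of weight at most $2$. On the other hand, $E=V(v^2-U+V/4)$, so by Lemma~\ref{lem:local}(b) the quotient by $\mathfrak p$ has transcendence degree at least $2$. Thus $\mathfrak p$ has height one and is principal. Its generator is a nonconstant polynomial
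\[
\Psi=g_1U+g_2V+g_3v^2+g_4v+g_5,\qquad\text{with}\quad \dot\Psi=(kv+\ell)\Psi,\quad k,\ell\in\K .
\]
Comparing the coefficients of $vU$, $vV$ and $v^3$ gives
\[
2g_3=kg_1,\qquad 2g_2-g_3=kg_2,\qquad -2g_3=kg_3 .
\]
There are three cases.
\begin{itemize}
\item If $g_3\ne0$, normalize $g_3=1$. Then $k=-2$, $g_1=-1$ and $g_2=1/4$. The coefficients of $U$, $v^2$ and $V$ give
\[
b+g_4=-\ell,\qquad g_4-2A=\ell,\qquad -\varepsilon-\tfrac12g_4=\tfrac14\ell .
\]
The first two equations yield $g_4=A-b/2$ and $\ell=-A-b/2$. The third becomes $Q\equiv0$.
\item If $g_3=0$ and $g_1\neq0$, normalize $g_1=1$. Then $k=0$ and $g_2=0$. The coefficient of $v^2$ gives $g_4=0$, and that of $V$ gives $\varepsilon\equiv0$.
\item If $g_3=g_1=0$, the coefficient of $U$ gives $g_4=0$. We may take $\Psi=V+g_5$, so that $k=2$. The coefficient of $v$ gives $g_5=0$, and hence $x\equiv0$.
\end{itemize}
The first two cases contradict Lemma~\ref{lem:nonres}. The third is impossible because $x$ blows up.

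\smallskip
\emph{Step 3: choice of the sheets.}
By Lemma~\ref{lem:local}(b), we have $\zeta^4m=G(\zeta,\zeta^n\log\zeta)$ for a holomorphic germ
\[
G(\zeta,\lambda)=\sum_{l\ge0}G_l(\zeta)\lambda^l .
\]
By Step 2, the vectors $G_l$ span $\K^5$. Therefore the germ $\det\bigl[G(\zeta,\lambda_1),\dots,G(\zeta,\lambda_5)\bigr]$ is not identically zero. By Lemma~\ref{lem:log} in the appendix, there are integers $j_1,\dots,j_5$ such that it is nonzero at $\lambda_\nu=\zeta^n(\log\zeta+2\pi i j_\nu)$ for small $\zeta$ on a ray. The $\nu$-th path goes to $t_1=t_0+\zeta$ and then winds $j_\nu$ times around $t_0$.
\end{proof}

\subsection{Identifiability from the \(x\)-Component}

\begin{theorem}[Sharp identifiability criterion]\label{thm:ident}
Let $0<a\le\infty$, let $\theta$ be admissible on $S_a$, and let $\bx$ be a trajectory. For any interval $\mathcal I$ of positive length, $\theta$ is identifiable on $S_a$ from $x|_{\mathcal I}$ if and only if $x$ is rough on $S_a$.
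\end{theorem}

\begin{proof}
Suppose that $x$ is rough and that a competitor $\tilde\theta$ produces the same observation. By \eqref{residual}, $h\cdot m=0$ on $\mathcal I$. The vector $h$ is meromorphic on $S_a$, so it is the same on every sheet. Continuing the identity along the paths of Proposition~\ref{prop:five} gives $h\cdot m^{(\nu)}=0$ near $t_1$ for $\nu=1,\dots,5$. Hence $h\equiv0$.

By \eqref{recover}, $\delta\sigma=\delta\beta=0$ and $\delta\dot\rho+\beta\,\delta\rho=0$. A nonzero solution of the last equation is unbounded as $t\to-\infty$, so $\delta\rho=0$.

Conversely, suppose that $x$ is meromorphic on $S_a$. If $x\equiv0$, then $y\equiv0$, and $\sigma$ can be replaced by $2\sigma$. Otherwise $y=x+\dot x/\sigma$ and $z=\rho-(\dot y+y)/x$ are meromorphic. Also $z\not\equiv0$, since $z\equiv0$ would force $y\equiv0$ and then $\rho x\equiv0$. For small real $\eta\ne0$, set
\begin{equation}\label{gauge}
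\tilde\sigma=\sigma,\qquad \tilde\rho=\rho+\eta z^2,\qquad \tilde\beta=\frac{\beta-2\eta\dot z}{1+\eta z}.
\end{equation}
Since $z$ and $\dot z$ are bounded on $\R$, this is a competitor different from $\theta$. Substitution shows that $(x,\,y,\,z+\eta z^2)$ solves \eqref{lorenz} with this parameter.
\end{proof}

\begin{rem}[The threshold]
Let $a_*$ be the half-width of the widest strip to which $x$ extends meromorphically. Among the strips on which $\theta$ is admissible, identifiability holds for $a>a_*$ and fails for $a\le a_*$. The failure is not caused by allowing competitors to have poles. If $\theta$ and $\bx$ are bounded and holomorphic on $S_a$, then so is \eqref{gauge} for small $\eta$.

The threshold need not be large. For the classical parameters, the computations in~\cite{VS} locate singularities of short periodic orbits less than $0.2$ time units from the real axis. Our proofs do not use this figure.
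\end{rem}

\subsection{Well-posedness of Nudging-Augmented Optimization}

We next make Theorem~\ref{thm:ident} quantitative. For $a<\infty$ and $M>0$, let
\[
\mathcal A=\{\tilde\theta\ \text{holomorphic on }S_a:\ |\tilde\theta|\le M\text{ on }S_a,\ \tilde\theta(\R)\subset\Theta\}.
\]
The trial function $\tilde\sigma$ may have complex zeros. By \eqref{bernstein}, if $M$ is large enough, $\mathcal A$ contains every $\Theta$-valued function of a given bandwidth.

We say that $x$ is \emph{persistently rough} on $S_a$ if every locally uniform limit of translates $x(\cdot+s_j)$ on $\R$, with $s_j\to+\infty$, is rough on $S_a$.

\begin{theorem}[Global stability]\label{thm:stab}
Let $\theta\in\mathcal A$ be admissible, and let $\bx$ be a trajectory. Fix $T>0$ and $\mu\ge\mu_1$, where $\mu_1$ depends only on $\Theta$ and $\fk$. The following estimates hold for every $\tilde\theta\in\mathcal A$. The constants $C>0$ and $\kappa\in(0,1)$ do not depend on $\tilde\theta$, on the noise, or on the initial state of \eqref{nudged}.
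\begin{enumerate}
\item[(i)] If $x$ is rough on $S_a$, then for each $\tau\ge0$, with constants that may depend on $\tau$,
\[
\sup_{[\tau,\tau+T]}\bigl(|\delta\sigma|+|\delta\beta|+|\delta\dot\rho+\beta\,\delta\rho|\bigr)
\le C\bigl(\cost_\tau(\tilde\theta)^{1/2}+\|\mathfrak n\|_\infty\bigr)^\kappa .
\]
\item[(ii)] If $x$ is persistently rough on $S_a$, then
\[
\limsup_{t\to\infty}|\tilde\theta(t)-\theta(t)|
\le C\bigl(\cost_{\lim}(\tilde\theta)^{1/2}+\|\mathfrak n\|_\infty\bigr)^\kappa .
\]
\item[(iii)] If $x$ is persistently rough on $S_a$, then for every $\Omega<\infty$ there is $C_\Omega$ such that
\[
\limsup_{t\to\infty}|\tilde\theta(t)-\theta(t)|
\le C_\Omega\bigl(\cost_{\lim}(\tilde\theta)^{1/2}+\|\mathfrak n\|_\infty\bigr)
\]
whenever $\tilde\theta-\theta$ has bandwidth at most $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: removal of the noise.}
The true trajectory solves \eqref{nudged} with parameter $\theta$ and exact data. By Proposition~\ref{prop:sync}, the nudged solution with parameter $\tilde\theta$ and exact data is bounded by a constant $K$ that does not depend on $\mu$. Choose $\mu_1$ so that the proposition applies with both bounds, $\fk$ and $K$.

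A second application shows that the noise changes the nudged solution by at most $\mu\|\mathfrak n\|_\infty/\omega$. It therefore changes $\cost_\tau^{1/2}$ by at most $C\|\mathfrak n\|_\infty$, and we may assume $\mathfrak n=0$.

\smallskip
\emph{Step 2: an interpolation inequality.}
Let $\mathcal I=[\tau,\tau+T]$, and suppose that $x$ is rough. We claim that there are a compact set $\mathcal Q\subset S_a$ and constants $C$ and $\kappa_0\in(0,1)$ such that
\begin{equation}\label{interp}
\sup_{\mathcal I}|f|\le C\Bigl(\sup_{\mathcal I}|f\cdot m|\Bigr)^{\kappa_0}\Bigl(\sup_{\mathcal Q}|f|\Bigr)^{1-\kappa_0}
\qquad\text{for all holomorphic }f:S_a\to\C^5 .
\end{equation}
We use the following consequence of the two-constants theorem~\cite{Ransford}. Suppose that a holomorphic function on a bounded domain is at most $1$ in modulus, and at most $\eta<1$ on a fixed segment. Then on each compact subset it is at most a fixed positive power of $\eta$.

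Prolong the five paths of Proposition~\ref{prop:five} along the real axis so that they start in the interior of $\mathcal I$. Cover each by a finite chain of discs on which the continued solution is holomorphic and bounded. Let $\mathcal Q$ be a closed rectangle in $S_a$ whose interior contains $\mathcal I$ and all these discs.

Normalize $\sup_{\mathcal Q}|f|=1$ and put $\eta=\sup_{\mathcal I}|f\cdot m|$. We may assume $\eta<1$. Applying the two-constants theorem along each chain gives $|f\cdot m^{(\nu)}|\le C\eta^{\kappa_1}$ on a small disc around $t_1$. The five vectors $m^{(\nu)}$ form an invertible matrix there, so $|f|\le C\eta^{\kappa_1}$ on that disc. One more application, to $f$ on $\mathcal Q$, proves \eqref{interp}.

Solutions along a compact path depend continuously on the parameter and the initial state. So the same $\mathcal Q$, $C$ and $\kappa_0$ serve for all admissible parameters and trajectories close enough to the given ones in the locally uniform topology.

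\smallskip
\emph{Step 3: the cost controls the residual.}
Let $\mathcal Q'\subset S_a$ be a compact neighborhood of $\mathcal Q$. Put $e=\tilde x-x$ and
\[
N=\sup_{\mathcal I}|\tilde\bx-\bx|+\sup_{\mathcal Q'}|\delta\theta| .
\]
Every term in the equation for $\tilde\bx-\bx$ contains a component of $\tilde\bx-\bx$ or of $\delta\theta$. Differentiating that equation and using Cauchy's estimates gives $\|e\|_{C^8(\mathcal I)}\le CN$. By Sobolev interpolation,
\begin{equation}\label{gn}
\|e\|_{C^3(\mathcal I)}\le C\|e\|_{L^2(\mathcal I)}^{1/2}\|e\|_{H^8(\mathcal I)}^{1/2}\le C\,\cost_\tau^{1/4}N^{1/2}.
\end{equation}

Now eliminate $\tilde y$ and $\tilde z$ from \eqref{nudged}. With $F=-\mu\bigl(\dot e+(1-\dot{\tilde\sigma}/\tilde\sigma)e\bigr)$, the computation of Section~\ref{sec:aspects} gives
\[
P_{\tilde\theta}[\tilde x]=\tilde x\dot F-\dot{\tilde x}F+\tilde b\,\tilde xF-\mu\tilde x^3e .
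\]
Both this expression and $P_{\tilde\theta}[x]-P_{\tilde\theta}[\tilde x]$ are $O(\|e\|_{C^3(\mathcal I)})$. By \eqref{residual}, so is $h\cdot m$ on $\mathcal I$.

The vector $f=\tilde\sigma^2h$ is holomorphic on $S_a$, since the factor $\tilde\sigma^2$ clears all denominators involving $\tilde\sigma$. Cauchy's estimates give $\sup_{\mathcal Q}|f|\le CN$. Combining \eqref{interp}, \eqref{gn} and \eqref{recover}, with $\kappa=\kappa_0/2$, we obtain
\begin{equation}\label{master}
\sup_{\mathcal I}\bigl(|\delta\sigma|+|\delta\beta|+|\delta\dot\rho+\beta\,\delta\rho|\bigr)\le C\,\cost_\tau^{\kappa/2}N^{1-\kappa}.
\end{equation}
Since $N$ is bounded uniformly on $\mathcal A$, this proves (i).

\smallskip
\emph{Step 4: long times.}
The translates $(\theta(\cdot+\tau),\bx(\cdot+\tau))$ are precompact, by the theorems of Montel and Arzel\`a--Ascoli. Consider their limits as $\tau\to\infty$. The limiting parameters are admissible by Hurwitz's theorem, and the limiting observations are rough by assumption.

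Apply Step 2 to each limit on $[0,T]$, and take a finite cover of the compact set of limits. It follows that \eqref{master} holds for all large $\tau$ with fixed $C$ and $\kappa$, and with $\mathcal Q'$ the translate by $\tau$ of a fixed compact set.

Let $\Delta=\limsup_{t\to\infty}|\delta\theta(t)|$. Since $\beta$ is bounded below by a positive constant, variation of constants gives
\[
\limsup_{t\to\infty}|\delta\rho|\le C\limsup_{t\to\infty}|\delta\dot\rho+\beta\,\delta\rho| .
\]
Therefore
\begin{equation}\label{limit}
\Delta\le C\,\cost_{\lim}^{\kappa/2}\Bigl(\limsup_{\tau\to\infty}N\Bigr)^{1-\kappa},
\end{equation}
which proves (ii).

In case (iii), every limit of forward translates of $\delta\theta$ has bandwidth at most $\Omega$ and is bounded by $\Delta$ on $\R$. By \eqref{bernstein}, it is bounded by $Ce^{\Omega a}\Delta$ on $S_a$. Proposition~\ref{prop:sync} also gives $\limsup|\tilde\bx-\bx|\le C\Delta$. Hence $\limsup N\le Ce^{\Omega a}\Delta$. If $\Delta>0$, we insert this in \eqref{limit} and divide by $\Delta^{1-\kappa}$ to obtain (iii).
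\end{proof}

\begin{rem}[Consequences for minimizers]
Proposition~\ref{prop:sync} gives $\cost_{\lim}(\theta)^{1/2}\le C\|\mathfrak n\|_\infty$. So any trial function whose cost is at most that of $\theta$ has asymptotic error $O(\|\mathfrak n\|_\infty^\kappa)$ in case (ii), and $O(\|\mathfrak n\|_\infty)$ in case (iii). No error proportional to the drift $\dot\theta$ remains.

In (i), $\rho$ is controlled up to a decaying solution of $\dot k=-\beta k$. This reflects the fact that adding such a $k$ to both $\rho$ and $z$ leaves $x$ unchanged. If $\delta\rho$ is $T$-periodic, as for seasonal forcing of known period, then (i) bounds $\delta\rho$ itself.
\end{rem}

\subsection{Verification of the Roughness Condition}

Roughness is a property of the observed signal alone. In the following cases it follows from the oscillation of $x$ on the real line.

\begin{theorem}[Oscillating observations are rough]\label{thm:verify}
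\leavevmode
\begin{enumerate}
\item[(i)] Let $\sigma$ and $\beta$ be constant, let $\rho$ be band-limited, and let $\theta(\R)\subset\Theta$. For every trajectory with $x$ nonconstant, $x$ is rough on $S_a$ for all sufficiently large $a$.
\item[(ii)] Given $M_0,\Omega,T,d>0$, there are $a<\infty$ and $\eta>0$, depending also on $\Theta$ and $\fk$, with the following property. Let $\theta$ be admissible on $S_a$, with
\[
|\dot\sigma|+|\dot\beta|\le\eta,\qquad |\rho(t)|\le M_0e^{\Omega|\im t|}\qquad\text{on }S_a .
\]
If a trajectory satisfies $\max_{[s,s+T]}x-\min_{[s,s+T]}x\ge d$ for some $s$, then $x$ is rough on $S_a$. If it does so for all large $s$, then $x$ is persistently rough on $S_a$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose the conclusion fails. Then $x$, and hence the whole solution, is meromorphic on $\C$. There are no logarithmic singularities. There are no principal poles either, because $R$ is a nonzero constant.

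Let $\Omega$ be the bandwidth of $\rho$, so that $|c(t)|\le Ce^{\Omega|t|}$. We claim that at all regular points
\[
|x(t)|^2\le C\bigl(e^{\Omega|t|}+|U(t)|\bigr).
\]
Indeed, a sequence violating this for every $C$ would satisfy the hypotheses of Lemma~\ref{lem:rescale}, and would produce a principal singularity.

It follows that $|\dot U|\le C(|U|+e^{\Omega|t|})$. By Gr\"onwall's inequality along rays from $0$, the functions $U$, $x$ and $W$ are entire of exponential type. They are bounded on $\R$, so their Fourier transforms have compact support.

By the theorem of supports~\cite[Theorem~4.3.3]{Hormander}, the convex hull of the support of a convolution of compactly supported distributions is the sum of the two convex hulls. Since $A$ is constant, the transform of $xW=\ddot x+A\dot x$ is supported in the support of $\hat x$. Hence $\hat W$ is supported in $\{0\}$, and $W$ is constant. But $A>0$, so every solution of $\ddot x+A\dot x=Wx$ that is bounded on $\R$ is constant. This is a contradiction.

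\smallskip
(ii) Suppose that the first assertion fails for $a=j$ and $\eta=1/j$, for every positive integer $j$. Translate the counterexamples $(\theta_j,\bx_j)$ so that $s=0$. Along a subsequence, $\theta_j$ converges locally uniformly on $\C$ to a parameter of the type considered in (i). The trajectories converge on $\R$ to a trajectory with $x$ nonconstant.

By (i) and Proposition~\ref{prop:five}, the limit has five continuations with independent vectors $m^{(\nu)}$. By continuous dependence, so does $\bx_j$ for large $j$. But $x_j$ is meromorphic on $S_j$ and nonzero, so $\bx_j$ is meromorphic there and all five continuations coincide. This contradiction proves the first assertion. The second follows by applying the first to each limit of translates.
\end{proof}

Part (ii) covers order-one changes in all three parameters, of the form $\theta(t)=\bar\theta(\epsilon t)$ with $\bar\theta$ bounded and holomorphic on some strip and $\epsilon$ small. It also covers fast band-limited modulation of $\rho$ with any amplitude allowed by $\Theta$, combined with small band-limited modulation of $\sigma$ and $\beta$.

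%=====================================================================
\section{An Epidemic Model}\label{sec:sir}

The mechanism does not require chaos. Consider the SIR model with transmission rate $\phi(t)$ and recovery rate $\gamma(t)$,
\begin{equation}\label{sir}
\dot S=-\phi SI,\qquad \dot I=\phi SI-\gamma I,
\end{equation}
and suppose that only the prevalence $I$ is observed.

\begin{theorem}[Two rates from prevalence]\label{thm:sir}
Let $\phi$ and $\gamma$ be holomorphic and free of zeros on $S_a$, and positive on $\R$. Let $(S,I)$ be a positive solution of \eqref{sir} on an open interval $\mathcal I$. Consider all pairs of rates that are meromorphic on $S_a$ and positive on $\mathcal I$. Then $(\phi,\gamma)$ is the only such pair that reproduces $I$ on $\mathcal I$ if and only if $I$ has no meromorphic extension to $S_a$.
\end{theorem}

\begin{proof}
If $I$ is meromorphic, so is $S=(\dot I/I+\gamma)/\phi$. Then $(S+1,I)$ solves \eqref{sir} with rates $\phi S/(S+1)$ and $\gamma$.

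Now suppose that $I$ is not meromorphic. Put $J=\phi I$, $N=S+I$ and $u=\dot\phi/\phi-\gamma$. Then
\[
\dot J=J(\phi N-J+u),\qquad \dot N=-(\gamma/\phi)J .
\]
Holomorphic continuation fails along some segment in $S_a$. By Gr\"onwall's inequality, $|J|/(1+|N|)$ is unbounded on it. So $\xi=1/J$ and $Y=N\xi$ are as small as we wish at some point.

We follow the proof of Lemma~\ref{lem:local}. Put $P=\dot\xi=1-\phi Y-u\xi$, and continue along $\xi=\xi_1e^{-r}$, $r\ge0$. Then
\[
\frac{dt}{dr}=-\frac\xi P,\qquad \frac{dY}{dr}=-Y+\frac{\gamma\xi}{\phi P}.
\]
Thus $Y\to0$ and $t$ tends to a point $t_0\in S_a$. With $\zeta=t-t_0$, the quotient $q=\zeta/\xi$ tends to $1$ and solves $dq/dr=q-1/P$. The system for $(\xi,Y,q)$ has eigenvalues $-1,-1,1$ at the limit point. On its stable manifold we can use the coordinates $\zeta$ and $Z=\zeta N$, and
\[
\zeta J=g(\zeta,Z),\qquad g(0,0)=1,\qquad \zeta\dot Z=Z-\zeta\,\frac\gamma\phi\,g ,
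\]
with $g$ holomorphic.

The eigenvalues of this last system are $1,1$, so there are no nonlinear resonances. By Poincar\'e's theorem, a holomorphic change $w=Z+\zeta\chi(\zeta,Z)$ gives $\zeta\dot w=w-k\zeta$, where $k=\gamma(t_0)/\phi(t_0)\neq0$. Hence $w=C\zeta-k\lambda$ with $\lambda=\zeta\log\zeta$.

On $\zeta=0$, the equation for $J$ reads $Z\partial_Zg=g(1+\phi(t_0)Z-g)$. Therefore
\[
g(0,Z)=\frac{\phi(t_0)Z}{1-e^{-\phi(t_0)Z}},
\]
which is not algebraic. By Lemma~\ref{lem:log}(ii), $N$ and $J$ are algebraically independent over $\K$. So are $I$ and $v=\dot I/I=\phi N-J-\gamma$.

Every pair of rates that reproduces $I$ satisfies the input--output equation
\[
\dot v+\dot\gamma=\bigl(\dot\phi/\phi-\phi I\bigr)(v+\gamma).
\]
Subtract the equations for two pairs and continue the result to $t_0$. All its coefficients as a polynomial in $I$ and $v$ must vanish. The coefficients of $Iv$ and $I$ show that the two pairs have the same $\phi$ and the same $\phi\gamma$.
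\end{proof}

%=====================================================================
\section{Discussion}\label{sec:disc}

For the two models studied here, identifiability of analytic time-varying parameters is decided by comparing two strips. If the observation is meromorphic wherever the parameters are allowed to be, the hidden state can be absorbed into the parameters, as in \eqref{gauge}. Otherwise the observation branches, and its sheets separate the unknown functions. Theorem~\ref{thm:stab} shows that the nudging cost detects this difference using real-time data only. The continuation to complex time is needed in the proof, not in evaluating the cost.

The results have three main limitations. First, the constants are not explicit, and our bound on $C_\Omega$ grows exponentially with $\Omega$. Second, persistent roughness excludes trajectories that spend arbitrarily long times near the origin, as typical orbits of the classical attractor do. For these, Theorem~\ref{thm:ident} and the finite-window estimate apply on a wide enough strip, but Theorem~\ref{thm:stab}(ii)--(iii) does not. Third, the estimates concern trial functions of small cost. They do not assert that a local optimizer will find one.

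\medskip\noindent
{\bf Future directions:} We do not know whether Theorem~\ref{thm:verify}(i) holds when all three parameters are band-limited with arbitrary amplitude. One would have to exclude solutions whose only singularities are poles at zeros of $\sigma$ or $R$. It would also be useful to determine the optimal growth of $C_\Omega$, which governs how much bandwidth can be resolved at a given noise level.

%=====================================================================
\appendix
\section{Technical Proofs}\label{app}

\begin{lemma}[Independence of the logarithm]\label{lem:log}
Fix an integer $n\ge1$, a ray from $\zeta=0$, and a branch of $\log\zeta$ on it.
\begin{enumerate}
\item[(i)] Let $F(\zeta,\lambda_1,\dots,\lambda_r)$ be a nonzero holomorphic germ. There are integers $j_1,\dots,j_r$ such that $F\neq0$ at $\lambda_\nu=\zeta^n(\log\zeta+2\pi ij_\nu)$ for all small $\zeta$ on the ray. If $r=1$, one may take $j_1=0$.
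\item[(ii)] Let $F_1(\zeta,\lambda)$ and $F_2(\zeta,\lambda)$ be holomorphic germs whose restrictions to $\zeta=0$ are algebraically independent over $\C$. Then $F_1(\zeta,\zeta^n\log\zeta)$ and $F_2(\zeta,\zeta^n\log\zeta)$ are algebraically independent over $\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand $F(\zeta,\zeta^nL)=\sum_k\zeta^kP_k(L)$ for $L\in\C^r$. Each $P_k$ is a polynomial. If $P_k$ is the first nonzero one and $|L|=O(|\log\zeta|)$, then
\[
F(\zeta,\zeta^nL)=\zeta^k\bigl(P_k(L)+o(1)\bigr).
\]
Choose integers with $P_k(2\pi ij_1,\dots,2\pi ij_r)\ne0$. Then $P_k(\ell+2\pi ij_1,\dots,\ell+2\pi ij_r)$ is a nonzero polynomial in $\ell$, so it stays away from zero as $\ell=\log\zeta\to\infty$. For $r=1$, this last property holds for any $j_1$.

(ii) Suppose there is a nontrivial polynomial relation over $\K$. Multiply it by a power of $\zeta$ so that its coefficients are holomorphic and do not all vanish at $\zeta=0$. By (i), the relation holds identically in $(\zeta,\lambda)$. Setting $\zeta=0$ gives a contradiction.
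\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

We use two classical facts about holomorphic vector fields~\cite[Sections~5 and~7]{IY}. The stable manifold of a hyperbolic equilibrium is a complex submanifold. If all eigenvalues at an equilibrium are positive, the nonresonant terms can be removed by a convergent change of variables (the Poincar\'e--Dulac theorem).

\smallskip
\emph{Reaching the singularity.}
From \eqref{duffing},
\[
\dot E=-2Ap^2-x^2\dot U=-2AE+\bigl((b-2A)U-c\bigr)x^2+\bigl(\tfrac12A-\varepsilon\bigr)x^4 .
\]
Put $\xi=1/x$, $Y_1=U\xi^2$, $Y_2=E\xi^4$ and $P=p\xi^2$. Then $\dot\xi=-P$ and $P^2=-\frac14+Y_1+Y_2$. While $|Y_1|+|Y_2|\le1/8$, the quantity $P$ is a holomorphic function of $Y$ with $|P|\ge1/3$.

Continue the solution along $\xi=\xi(t_1)e^{-r}$, $r\ge0$. This gives
\begin{align*}
\frac{dt}{dr}&=\frac\xi P,\qquad\qquad
\frac{dY_1}{dr}=-2Y_1+\frac\xi P\bigl(\varepsilon-bY_1+c\xi^2\bigr),\\
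\frac{dY_2}{dr}&=-4Y_2+\frac\xi P\bigl(\tfrac12A-\varepsilon+(b-2A)Y_1-2AY_2-c\xi^2\bigr).
\end{align*}
If $\Lambda$ is large, the bound $|Y_1|+|Y_2|\le1/8$ persists and $Y\to0$. The path of $t$ has length at most $3|\xi(t_1)|$, and it ends at a point $t_0$.

\smallskip
\emph{Normal form.}
The quotient $q=(t-t_0)/\xi$ tends to $-1/P(0)=\pm2i$ and satisfies $dq/dr=q+1/P$. After substituting $t=t_0+\xi q$, the variables $(\xi,Y,q)$ solve an autonomous holomorphic system. Its eigenvalues at the limit point are $-1,-2,-4,1$, and the unstable direction is the $q$-axis. So the solution lies on the stable manifold, which is a holomorphic graph $q=q(\xi,Y)$.

Since $q\neq0$, we may use as coordinates on this graph
\[
\zeta=\xi q,\qquad Z=(q^2Y_1,\ q^4Y_2)=(\zeta^2U,\ \zeta^4E).
\]
Then $\zeta x=g(\zeta,Z)$ is holomorphic with $g(0,0)=\pm2i$, and $\zeta^2p=Pg^2$ is holomorphic too. The equations become
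\begin{align*}
\zeta\dot Z_1&=2Z_1+\zeta\bigl(-bZ_1+c\zeta^2+\varepsilon g^2\bigr),\\
\zeta\dot Z_2&=4Z_2+\zeta\bigl(-2AZ_2+((b-2A)Z_1-c\zeta^2)g^2+(\tfrac12A-\varepsilon)g^4\bigr).
\end{align*}
This is a vector field in $(\zeta,Z_1,Z_2)$ with eigenvalues $1,2,4$. Every term to be removed is divisible by $\zeta$. The Poincar\'e--Dulac theorem therefore gives a change $w=Z+\zeta\chi(\zeta,Z)$ such that
\[
\zeta\dot w_1=2w_1+k_1\zeta^2,\qquad \zeta\dot w_2=4w_2+k_2\zeta^4+k_3\zeta^2w_1 .
\]
Integration yields
\begin{equation}\label{psi}
w_1=\zeta^2(C_1+k_1\log\zeta),\qquad
w_2=\zeta^4\bigl(C_2+k_4\log\zeta+\tfrac12k_1k_3\log^2\zeta\bigr),
\end{equation}
where $k_4=k_2+k_3C_1$. These formulas hold for small $\zeta$ in any bounded range of $\arg\zeta$.

\smallskip
\emph{Case (a): $k_1=k_4=0$.}
The solution is meromorphic at $t_0$. Since $Z\to0$, we can write
\[
x=\pm2i\,\zeta^{-1}(1+x_1\zeta+\cdots),\qquad U=U_{-1}\zeta^{-1}+\cdots .
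\]
The terms of order $\zeta^{-2}$ in the equations for $U$ and $p$ give, at $t_0$,
\[
U_{-1}=4\varepsilon,\qquad -A=U_{-1}+6x_1 .
\]
The term of order $\zeta^{-1}$ in the equation for $U$ gives $bU_{-1}+4\dot\varepsilon+8\varepsilon x_1=0$. Eliminating $U_{-1}$ and $x_1$, we obtain $3\dot\varepsilon+(3b-A-4\varepsilon)\varepsilon=0$.

If $\xi$ and $Y$ are small enough at $t_1$, the whole path lies in a polydisc in $(\zeta,w)$ on which the normal form is valid. The curve $w=(C_1\zeta^2,C_2\zeta^4)$ then stays in that polydisc for $|\zeta|\le|t_1-t_0|$. This proves the last assertion of (a).

\smallskip
\emph{Case (b): $(k_1,k_4)\neq(0,0)$.}
Take $n=2$ if $k_1\ne0$, and $n=4$ otherwise. By \eqref{psi}, $w$ is a polynomial in $\zeta$ and $\lambda=\zeta^n\log\zeta$. So $Z$, $\zeta x$ and $\zeta^2p$ are holomorphic in $(\zeta,\lambda)$. Setting $\zeta=0$ and $\lambda=s^n$ gives
\[
Z=(U_0s^2,\ E_0s^4),\qquad
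(U_0,E_0)=\begin{cases}(k_1,\ \tfrac12k_1k_3),&n=2,\\ (0,\ k_4),&n=4.\end{cases}
\]
In both cases $(U_0,E_0)\neq(0,0)$.

On the stable manifold, the identity $\dot x^2=E+Ux^2-x^4/4$ restricts at $\zeta=0$ to
\[
\bigl(2Z_1\partial_{Z_1}g+4Z_2\partial_{Z_2}g-g\bigr)^2=Z_2+Z_1g^2-\tfrac14g^4 .
\]
Hence $x_0(s)=g(0,U_0s^2,E_0s^4)/s$ is a nonconstant solution of
\[
(x_0')^2=E_0+U_0x_0^2-\tfrac14x_0^4 .
\]
This quartic is even and is not a monomial, so its roots are at most double. Thus $x_0$ is either elliptic or a rational function of an exponential. In either case it is periodic, and so it is not algebraic in $s$.

It follows that, on $\zeta=0$, the function $g^2=s^2x_0^2$ and a nonzero component of $Z$ are algebraically independent over $\C$. By Lemma~\ref{lem:log}(ii), $x^2$ and one of $U$, $E$ are algebraically independent over $\K$. \qed

%=====================================================================
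\end{document}
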